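# Sharp Prophet Inequalities for Long Cloud Jobs with I.I.D. Spot Prices and Costly Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A job on a spot instance can pause when the price is high, but every restart costs money or time, and the job has a deadline. We ask how much more the best bidding strategy must pay than a prophet who knows all prices in advance. Prices are i.i.d. from a known distribution with bounded support. The job length tends to infinity at a fixed ratio $\Lambda>1$ of deadline to execution time. In this limit the cost ratio is bounded independently of the price range.

If each restart costs a fee, the worst ratio over distributions and fees is exactly the root $r>1$ of $r-\ln r=1+\ln\Lambda$. If each restart instead wastes a whole number $d$ of paid slots, the worst ratio is within an absolute constant factor of $\Lambda^{d/(d+1)}/\min\{d+1,1+\ln\Lambda\}$. We find its leading constant as $\Lambda\to\infty$, uniformly in $d$, and its supremum over $d$ is $(4/e+o(1))\Lambda/\ln\Lambda$. These upper bounds are achieved by portfolios of two-bid contracts, and the lower bounds hold even for nonincreasing price densities. We also treat recovery shorter than one slot, and advance warnings.

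**Index Terms.** Cloud pricing, spot instance, recovery time, deadline, prophet inequality.

## I. Introduction

Cloud providers sell spare capacity at a fluctuating price. A user with a loose deadline can save money by running only when that price is low. The saving is limited by the cost of restarting and by ignorance of future prices. This paper measures the second limit in the presence of the first.

### A. Cloud Pricing Schemes

An on-demand instance is always available at a fixed price. A spot instance runs in each slot whose price does not exceed the user's bid. Under a persistent request, an interrupted job resumes when the price falls again, and it first spends some paid time recovering its state.

Zhang, Ghosh and Aggarwal [1], building on Zheng et al. [2], study this market with a deadline. Their spot prices are i.i.d., have a decreasing density, and are capped by the on-demand price. They optimize a contract made of one bid and one on-demand share. For persistent requests, the deadline is imposed in expectation.

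### B. Research Challenges and Contributions

Optimizing within a family of contracts does not tell the user how much of the possible saving has been captured. For that, one must compare with the cheapest schedule in hindsight. A distribution-free comparison of this kind is called a prophet inequality.

There are two difficulties. First, restarts couple the slots. The prophet picks long cheap stretches, while the user pays for a restart before knowing how long the stretch will last. This advantage persists however long the job is. Second, the user cannot give up even a small fraction of the work, since the missing part may be arbitrarily more expensive than the rest.

We resolve both for long jobs with known i.i.d. prices and a hard deadline. Let $\Lambda$ be the deadline divided by the execution time. Our contributions are as follows.

- **Restart fee (RF):** The worst-case ratio equals the root $r>1$ of $r-\ln r=1+\ln\Lambda$, for every $\Lambda>1$ (Proposition 1).
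- **Recovery time (RT):** For a recovery of $d$ whole slots, we determine the ratio up to an absolute constant for all $d$ and $\Lambda$, and up to $1+o(1)$ as $\Lambda\to\infty$ (Propositions 2 and 3, Corollary 1).
- **Money versus time:** The worst case grows like $\ln\Lambda$ under RF and like $(4/e)\Lambda/\ln\Lambda$ under whole-slot RT. Modeling recovery as a fee can therefore greatly understate the value of a forecast.
- **Short recovery and warnings:** If recovery takes a fraction $\delta<1$ of a slot, the best bound valid for all $\Lambda$ is $1/(1-\delta)$ (Proposition 4). A warning of $w\le d$ slots lowers the exponent of $\Lambda$ to $(d-w)/(d+1)$, up to logarithmic factors (Proposition 5). Warnings are one of the directions left open in [1].

### C. Related Literature

**Spot scheduling with deadlines:** Wu et al. [3] model a changeover delay and evaluate policies against an omniscient scheduler. We use their safety-net rule to enforce the deadline. For adversarial availability, Bhuyan et al. [4] obtain a ratio of $\sqrt K$ when deadlines are not too tight, where $K$ is the on-demand to spot price ratio. Their analysis omits the delay.

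**Pause and resume:** Lechowicz et al. [5] introduced the online pause and resume problem, which is our RF model with adversarial prices. Their optimal deterministic ratio depends on the price range. The use of one threshold for starting and another for continuing appears there. Our hard instances use memoryless durations, as in the lower bound for ski rental [6].

**Prophet inequalities for costs:** No constant ratio is possible for buying one of $n$ i.i.d. offers [7]. Livanos and Mehta [8] give distribution-dependent guarantees, including for several units. For one unit with prices in $[1,b]$, Li and Wu [9] show that the ratio is $b^{(1-1/n)^n}$ up to a logarithm, and Yu [10] finds its exact order. These results have no restart costs. They show that a range-free bound is impossible for short jobs with hard deadlines. Our rounding of a bounded price to two values follows the balayage idea used by Hill and Kertz [11]. To our knowledge, the ratios studied here have not been determined before.

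Section II sets up the model. Section III gives the strategies and their guarantees, Section IV evaluates the formulas, and Section V concludes. Proofs are in the appendices.

## II. System Model

Time is divided into slots of length $t_k$. A job has execution time $t_e$ and deadline $t_s>t_e$. Put
$$n=t_s/t_k,\qquad \Lambda=t_s/t_e,\qquad \rho=1/\Lambda .$$
The job thus needs $\rho n$ units of work within $n$ slots.

The prices $\pi_t$ are i.i.d. with a known distribution $F$ on $[\underline\pi,\bar\pi]$, where $0<\underline\pi\le\bar\pi<\infty$. Write $\pi_t=F^{-1}(U_t)$, where the *rank* $U_t$ is uniform on $[0,1]$ and ties are broken at random. Define
$$c(v)=\int_0^vF^{-1}(z)\,dz,\qquad \varphi(x)=\mathbb E(x-\pi)^+ .$$
Then
$$c(v)=vx-\varphi(x)\quad\text{whenever } F(x-)\le v\le F(x). \tag{1}$$

A *schedule* is the set of slots in which the job runs, and it pays the price of each of them. A *run* is a maximal block of consecutive scheduled slots. We consider two models of a restart.

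- **RF:** A run of $L$ slots yields $L$ units of work and incurs an extra fee $\beta>0$.
- **RT:** A run of $L$ slots yields $(L-\delta)^+$ units, where $\delta=t_r/t_k$ and $t_r$ is the recovery time.

For $\delta\le1$, RT counts recovery as [1] does. For longer recovery times, an interrupted recovery simply starts over.

An *online strategy* decides on slot $t$ from $\pi_1,\dots,\pi_t$ and its own randomness. The *prophet* sees all prices. Both must finish on every price path. Their least expected costs are $\mathrm{ALG}_n$ and $\mathrm{OPT}_n$.

**Definition 1.** The *long-job ratio* is
$$\sup_F\ \limsup_{n\to\infty}\ \mathrm{ALG}_n/\mathrm{OPT}_n ,$$
where the supremum is over all price ranges and distributions. Under RT we denote it by $R_\delta(\Lambda)$. Under RF we also take the supremum over $\beta$ and write $R_{\rm fee}(\Lambda)$.

Bidding $\bar\pi$ plays the role of the on-demand instance. We omit a separate on-demand share, which [1] finds to be zero for persistent requests when $t_s>t_e$.

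**Table I: Main symbols**

| Symbol | Meaning |
|---|---|
| $\Lambda=1/\rho$ | Deadline divided by execution time |
| $\beta$ | Restart fee |
| $\delta$, $d$ | Recovery time in slots ($d$ when it is an integer) |
| $D$ | $d+1$ |
| $W$, $C$ | Long-run work and cost per slot |

## III. User Bidding Strategies

We first describe the contracts. We then treat RF, RT, and finally short recovery and warnings.

### A. Two-Bid Contracts

**Definition 2.** A *two-bid contract* is a triple $(v_0,v_1,J)$ with $0\le v_0\le v_1\le1$ and an integer $J\ge1$. If the previous $J$ slots were all run, it runs slot $t$ when $U_t\le v_1$. Otherwise it runs slot $t$ when $U_t\le v_0$. A *fixed bid* has $v_0=v_1$. A *portfolio* follows one contract for an initial fraction of the horizon and another for the rest.

Started from the idle state, each contract has almost sure long-run rates $(W,C)$. Let $\mathrm{ON}$ be the infimum of the cost rate over convex combinations of contracts with work rate at least $\rho$.

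A *stationary schedule* is a random subset of $\mathbb Z$ that is jointly stationary with the i.i.d. prices. It may depend on future prices. Let $\mathrm{OFF}$ be the infimum of the expected cost per slot over stationary schedules with expected work per slot at least $\rho$.

**Lemma 1.** *In both models:*

*(a) $\limsup_n\mathrm{ALG}_n/n\le\mathrm{ON}$, and portfolios with a safety net approach this bound.*

*(b) There are $\lambda>0$ and $0\le g<\lambda\rho$ such that*
$$\mathrm{ON}=\lambda\rho-g,\qquad \lambda W-C\le g\ \text{ for every contract}. \tag{2}$$

*(c) $\mathrm{OPT}_n\ge n\,\mathrm{OFF}$.*

*Parts (a) and (b) also hold for any other family of online rules with almost sure long-run rates that includes "never run" and "always run".*

*Proof.* See Appendix A. ∎

All lower bounds use one family of distributions. For $0<s<1$, let $F_{s,\varepsilon}$ put mass $s$ uniformly on $[1,1+\varepsilon]$ and mass $1-s$ uniformly on $[1+\varepsilon,1/\varepsilon]$. Its density is nonincreasing when $\varepsilon$ is small.

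### B. RF

Let $p$ be the least nonnegative number with $(1-\rho)F(p)+\rho F(p+\beta)\ge\rho$. The user bids $p$ when idle and $p+\beta$ when running. Ties are broken so that the acceptance probabilities $v_0,v_1$ of these bids satisfy
$$(1-\rho)v_0+\rho v_1=\rho . \tag{3}$$

**Proposition 1.** *For every $\Lambda>1$, the ratio $R_{\rm fee}(\Lambda)$ is the unique $r>1$ with*
$$r-\ln r=1+\ln\Lambda .$$

*Proof.* See Appendix B. ∎

The proof splits each price into layers. On the layer below $p$, foresight gives no advantage. On the layer between $p$ and $p+\beta$, it helps most when that layer consists of rare spikes of full height.

### C. RT

Let $\delta=d\ge1$ be an integer and put $D=d+1$. A *window* is a block of $D$ consecutive slots. The work of a schedule equals the number of windows that it contains.

**Lemma 2.** *For $x>0$, put $s=F(x)$ and $h=\varphi(x)/x$. The fixed bid $x$ has rates $W=s^D$ and $C=x(s-h)$. Moreover,*
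$$\mathrm{OFF}\ge\frac xD\,(\rho-h^D). \tag{4}$$

*Proof.* See Appendix C. ∎

The same number $h$ thus controls both the user and the prophet. This gives a bound with no dependence on prices.

**Proposition 2.** *For every $\Lambda>1$ and integer $d\ge1$,*
$$\frac{\Lambda^{d/D}}{\min\{D,\,1+\ln\Lambda\}}\ \le\ R_d(\Lambda)\ \le\ 4\,\Lambda^{d/D}.$$
*The upper bound needs only portfolios of fixed bids.*

*Proof.* See Appendix D. ∎

To close the gap, we bid low early in a recovery, when the run will probably be lost, and higher later. Define
$$\kappa(u)=\max_{j=0,1,2,\dots}u^j\bigl(1+j(1-u)\bigr)^2 .$$
This function is at least $1$. It extends continuously to $[0,1]$, with $\kappa(0)=1$ and $\kappa(1)=\max_{t\ge0}e^{-t}(1+t)^2=4/e$.

**Proposition 3.** *Put $u=\Lambda^{-1/D}$. As $\Lambda\to\infty$, uniformly over integers $d\ge1$,*
$$R_d(\Lambda)=(1+o(1))\,\frac{\kappa(u)\,\Lambda^{d/D}}{D(1-u)} .$$
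*Portfolios of two-bid contracts achieve this ratio.*

*Proof.* See Appendix E. ∎

To leading order, the hardest market is one in which the instance is either available at a single price or prohibitively expensive. Intermediate prices do not increase the worst-case ratio at this order.

**Corollary 1.** *The lower bound in Proposition 2 is tight up to an absolute constant for all $\Lambda>1$ and integers $d\ge1$. As $\Lambda\to\infty$,*
$$\sup_{d=1,2,\dots}R_d(\Lambda)=\Bigl(\frac4e+o(1)\Bigr)\frac{\Lambda}{\ln\Lambda}.$$

*Proof.* See Appendix F. ∎

### D. Short Recovery and Warnings

When recovery fits inside one slot, every paid slot produces some work. The ratio then stays bounded as the deadline loosens.

**Proposition 4.** *For $0\le\delta<1$, we have $R_\delta(\Lambda)\le1/(1-\delta)$ for all $\Lambda>1$, and $R_\delta(\Lambda)\to1/(1-\delta)$ as $\Lambda\to\infty$.*

*Proof.* See Appendix G. ∎

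By contrast, Proposition 3 gives $R_1(\Lambda)\sim\sqrt\Lambda/2$.

We model a warning of $w$ slots by letting the user see prices up to slot $t+w$ before deciding on slot $t$. Let $R_{d,w}(\Lambda)$ be the resulting long-job ratio.

**Proposition 5.** *For $\Lambda>1$ and integers $d\ge1$ and $0\le w\le d$,*
$$\frac{\Lambda^{(d-w)/D}}{1+\ln\Lambda}\ \le\ R_{d,w}(\Lambda)\ \le\ 4\bigl(1+\ln(2\Lambda)\bigr)^2\Lambda^{(d-w)/D}.$$

*Proof.* See Appendix H. ∎

For the upper bound, the user only needs to be told which of the next $w$ prices exceed the bid.

## IV. Numerical Studies

Table II evaluates Proposition 1 and the $d\to\infty$ limit of the lower bound in Proposition 2. These are worst-case values computed from the formulas, not measurements on price traces.

**Table II: Long-job ratios**

| $\Lambda$ | 1.25 | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| $R_{\rm fee}$ | 1.82 | 2.68 | 4.89 | 7.64 | 10.23 |
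| Lower bound on $\sup_dR_d$ | 1.02 | 1.18 | 3.02 | 17.8 | 126 |

The data-driven experiments in [1] use 300-second slots and recovery times of 10 and 50 seconds. For these values, Proposition 4 bounds the long-job ratio by $1.035$ and $1.2$, for every distribution and every $\Lambda$.

## V. Conclusions and Future Work

For long jobs with i.i.d. prices, the advantage of foresight is bounded in terms of the deadline and the recovery time alone. Its worst case is logarithmic in $\Lambda$ when restarts cost a fee, and almost linear when they waste many slots. Two-bid contracts achieve the exact worst-case ratio in the first model and the leading constant in the second.

We have not determined $R_d(\Lambda)$ exactly at finite $\Lambda$, or treated non-integer recovery times above one slot. Proposition 5 has a polylogarithmic gap. Correlated prices and bidding on several machines are natural next steps.

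## Appendix A: Proof of Lemma 1

Regard $\mathrm{ON}(\cdot)$ as a function of the required work rate. It is finite, convex and nondecreasing on $[0,1]$. It satisfies $\mathrm{ON}(0)=0$ and $\mathrm{ON}(\rho)\ge\underline\pi\rho>0$. Take a supporting line $W\mapsto\lambda W-g$ at $\rho$. Every contract has $C\ge\mathrm{ON}(W)\ge\lambda W-g$, and (b) follows.

For (a), continuity gives a convex combination with work rate strictly above $\rho$ and cost rate arbitrarily close to $\mathrm{ON}(\rho)$. Two contracts suffice, because the best weights solve a linear program with two constraints. Follow the corresponding portfolio.

Define *lost time* as elapsed time minus work done. The safety net runs every remaining slot once the lost time reaches $(1-\rho)n-\delta-1$, with $\delta=0$ under RF. Lost time grows by at most $1$ per slot, and by at most $\delta$ in total after the switch. So for large $n$ the job always finishes. The work rate exceeds $\rho$, so the probability of switching tends to zero. The cost per slot is bounded, which proves (a).

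For (c), concatenate independent copies of the $n$ prices and the prophet's schedule over all of $\mathbb Z$. Apply an independent uniform shift from $\{0,\dots,n-1\}$. The result is a stationary schedule. Merging runs across block boundaries cannot reduce work or raise cost. ∎

## Appendix B: Proof of Proposition 1

The equation for $r$ says that $e^{1-r}=\rho/r$.

**The user's cost.** By (3), the contract $(v_0,v_1,1)$ has work rate $\rho$. It starts runs at rate $(1-\rho)v_0=\rho(1-v_1)$, so its cost rate is
$$(1-\rho)c(v_0)+\rho c(v_1)+\beta(1-\rho)v_0 .$$
In the degenerate case $(v_0,v_1)=(0,1)$, a combination of "never run" and "always run" has these same rates.

Let $Z=\min\{(\pi-p)^+,\beta\}$, so that $\mathbb EZ=\beta-\varphi(p+\beta)+\varphi(p)$. Substituting (1) into the cost rate gives
$$\mathrm{ON}\le\rho p-\varphi(p)+\rho\,\mathbb EZ. \tag{5}$$

**The prophet's cost.** Take a stationary schedule with work rate at least $\rho$, and use $\pi\ge\min\{\pi,p\}+Z$. Since $\min\{\pi,p\}=p-(p-\pi)^+\ge0$, the first term contributes at least $(\rho p-\varphi(p))^+$ per slot.

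We claim that $Z$ and the fees together contribute at least $\rho\,\mathbb EZ/r$. We may assume $\alpha:=\mathbb EZ/\beta>0$. Given the prices and the schedule, mark each slot $t$ independently with probability $Z_t/\beta$. Unconditionally, the marks are i.i.d. with probability $\alpha$. The contribution in question equals $\beta$ times the sum of two rates: that of scheduled marked slots, and that of run starts.

Cut time just before each mark. The resulting pieces occur at rate $\alpha$ and have geometric length $L$ with mean $1/\alpha$. Call a piece *used* if it contains a scheduled slot, and let $y$ be the rate of used pieces. The first scheduled slot of a used piece is marked or starts a run. Hence the contribution is at least $\beta y$.

All work lies in used pieces. Applying $L\le x/\alpha+(L-x/\alpha)^+$ to each of them gives, for $x>0$,
$$\rho\le xy/\alpha+\mathbb E(\alpha L-x)^+\le xy/\alpha+e^{-x}.$$
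The last step is Jensen's inequality given $L$. Indeed, a sum of $L$ independent exponentials of mean $\alpha$ is exponential with mean $1$.

Taking $x=r-1$ gives $y\ge\alpha\rho/r$, which proves the claim. With (5), we obtain $\mathrm{ON}\le r\,\mathrm{OFF}$. Lemma 1 now gives $R_{\rm fee}\le r$.

**The prophet under $F_{s,\varepsilon}$.** The following observation is used in all the lower bounds. Call a slot *cheap* if its price is at most $1+\varepsilon$. Maximal cheap stretches of length greater than $i$ have
$$\text{rate }(1-s)s^{i+1}\quad\text{and mean length}\quad i+\frac1{1-s}. \tag{6}$$
Suppose that running exactly these stretches gives rates $(W,C)$ with $W>\rho$. Then
$$\limsup_n\mathrm{OPT}_n/(\rho n)\le C/W. \tag{7}$$
To see this, run them over a fraction of the horizon slightly larger than $\rho/W$. If this would not finish the job, an event of vanishing probability, run every slot instead.

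**Tightness.** Charge each fee to the slot after the end of its run, using an extra independent price $\pi_{n+1}$. Every scheduled slot $t$ is then followed by a charge of at least $\min\{\pi_{t+1},\beta\}$. For an online strategy, $\pi_{t+1}$ is independent of the decision at $t$. So
$$\mathrm{ALG}_n\ge\rho n\,\mathbb E\min\{\pi,\beta\}.$$
Under $F_{s,\varepsilon}$, the limit of this expectation as $\varepsilon\to0$ is at least $(1-s)\beta$.

Suppose $s^{i+1}(1+i(1-s))>\rho$. By (6) and (7), the prophet's cost per unit of work is at most
$$1+\varepsilon+\frac{\beta(1-s)}{1+i(1-s)}.$$
Letting $\varepsilon\to0$ and then $\beta\to\infty$ gives $R_{\rm fee}\ge1+i(1-s)$.

Finally, let $s\to1$ with $i(1-s)\to x$, where $0<x<r-1$. The supposition eventually holds because $e^{-x}(1+x)>\rho$. Thus $R_{\rm fee}\ge r$. ∎

## Appendix C: Proof of Lemma 2

The rates of the fixed bid follow from independence and (1).

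For a stationary schedule with cost rate $C$ and work rate at least $\rho$, let $A$ be the event that it contains slots $1,\dots,D$. Then $\mathbb P(A)\ge\rho$ and $DC\ge\mathbb E[\mathbf 1_A\sum_{i=1}^D\pi_i]$. For nonnegative numbers $X_i$,
$$\mathbf 1_A\Bigl(1-\sum_iX_i\Bigr)\le\prod_i(1-X_i)^+ . \tag{8}$$
Setting $X_i=\pi_i/x$ and taking expectations gives $\rho-DC/x\le h^D$. ∎

## Appendix D: Proof of Proposition 2

**Upper bound.** Apply Lemma 1 to the family of fixed bids, and rescale prices so that $\lambda=1$. Put $\gamma=\max\{g,\rho/2\}$, and apply Lemma 2 with $x=D\gamma^{d/D}$.

Suppose $h^D>\gamma$. Then $x\le Dh^d$. Since $s\ge h$, convexity gives
$$W-C=s^D-x(s-h)\ge s^D-Dh^d(s-h)\ge h^D>g,$$
contradicting (2). Hence $h^D\le\gamma$, and (4) gives
$$\mathrm{OFF}\ge\gamma^{d/D}(\rho-\gamma)\ge(\rho/2)^{d/D}\,\frac{\rho-g}2\ge\frac{\rho^{d/D}}4\,\mathrm{ON}.$$

**Lower bound.** We allow a warning of $w\le d$ slots, for later use. Take $F=F_{s,\varepsilon}$ and $x=2Ds^{-d}$. Then $s_\varepsilon:=F(x)$ is at least $s$ for small $\varepsilon$, and tends to $s$.

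From an online schedule, delete all slots priced above $x$. Each deletion saves more than $x$ and loses at most $D$ units of work. The deleted work therefore cost at least $s^{-d}$ per unit.

The remaining schedule is still online. For it to contain the window starting at $t$, it must contain $t$, and the last $d-w$ prices of that window must be at most $x$. These prices are independent of the decision at $t$. All prices are at least $1$, so the expected remaining work is at most $s_\varepsilon^{d-w}$ times the expected remaining cost. Combining the two parts,
$$\mathrm{ALG}_n\ge s_\varepsilon^{-(d-w)}\rho n .$$

For an integer $j\ge0$, put $q_j(s)=s^j(1+j(1-s))$. This is nondecreasing in $s$. By (6), the cheap stretches longer than $d+j$ have work rate $s^Dq_j(s)$. Now let $s$ solve $s^Dq_j(s)=\rho$. Apply (7) with a slightly larger value of $s$, let $\varepsilon\to0$, and use continuity. This gives
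$$R_{d,w}(\Lambda)\ge s^{-(d-w)}\Bigl(1+\frac{d(1-s)}{1+j(1-s)}\Bigr)^{-1}. \tag{9}$$
For $j=0$, we have $s=\Lambda^{-1/D}$ and $1+d(1-s)\le\min\{D,1+\ln\Lambda\}$. This proves the lower bounds in Propositions 2 and 5. ∎

## Appendix E: Proof of Proposition 3

Put $M=D(1-u)$. Then $\Lambda^{d/D}=u^{-d}$, and
$$(1-1/e)\min\{D,\ln\Lambda\}\le M\le\min\{D,\ln\Lambda\}. \tag{10}$$
By passing to subsequences, it suffices to treat two cases as $\Lambda\to\infty$.

- **Case 1:** $D\to\infty$. Then $M\to\infty$.
- **Case 2:** $D\ge2$ is constant. Then $u\to0$, $M\to D$ and $\kappa(u)\to1$.

All error terms below are independent of $F$.

### 1) Lower bound

In Case 2, use (9) with $j=w=0$.

In Case 1, let $j$ attain $\kappa(u)$ and put $t=j(1-u)$. Since $e^{-t}(1+t)^2\ge\kappa(u)\ge1$, the number $t$ is bounded. Hence $q_j(u)=\kappa(u)/(1+t)$ is bounded away from zero.

The solution of $s^Dq_j(s)=\rho$ therefore satisfies $1\le s/u\le1+O(1/D)$. Since $j/D=O(1/M)$, it follows that $1-s\sim1-u$ and $q_j(s)\sim q_j(u)$. Also
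$$s^{-d}=s\,q_j(s)/\rho\sim u^{-d}q_j(u).$$
So the right side of (9) with $w=0$ is asymptotic to $u^{-d}q_j(u)(1+t)/M=\kappa(u)u^{-d}/M$.

### 2) Upper bound

Rescale prices so that $\lambda=1$ in (2). Put
$$\nu=Mu^d,\qquad x=2D\nu,\qquad s=F(x),\qquad K=s^D/\rho .$$
Fix a stationary schedule with work rate at least $\rho$ and cost rate $C$. By Lemma 1, it suffices to prove
$$C\ge(1-o(1))\,\frac{\nu}{\kappa(u)}\,(\rho-g). \tag{11}$$

**Step 1: Large $K$.** Choose an absolute constant $K_0\ge2$ such that $Ke^{-K^{1/4}/4}\le1/2$ for all $K\ge K_0$. Suppose $K\ge\max\{K_0,M^4\}$.

By (2) and Lemma 2, $x(s-h)\ge s^D-g\ge s^D/2$. Since $d/D\ge1/2$,
$$h^D\le s^De^{-D(s-h)/s}\le K\rho\,e^{-K^{d/D}/(4M)}\le\rho/2 .$$
Then (4) gives $C\ge\nu\rho$, which implies (11).

From now on, $K<\max\{K_0,M^4\}$. By (10), this implies $s<1$ for large $\Lambda$.

**Step 2: Removing expensive slots.** Delete from the schedule all slots priced above $x$. Let $\rho'$ and $C'$ be the new rates. Each deletion destroys at most $D$ windows, so
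$$C\ge C'+2\nu(\rho-\rho')^+ . \tag{12}$$
If $\rho'\le\max\{g,\rho/2\}$, this already gives (11). We therefore assume
$$\max\{g,\rho/2\}<\rho'\le s^D .$$
In particular, $u^d\le2s^d$. It now suffices to show
$$C'\ge(1-o(1))\,\frac{\nu}{\kappa(u)}\,\min\{1,\rho'/\rho\}\,(\rho'-g). \tag{13}$$
Indeed, if $\rho'\ge\rho$, then (13) implies (11) directly. If $\rho'<\rho$, use (12) and the fact that $t\mapsto t(t-g)/\rho$ has slope at most $2$ on $[g,\rho]$.

**Step 3: Capped prices have a large mean.** We claim that if $1\le J\le D$ and $y\ge Js^d+s^Jx$, then
$$\mathbb E[\min\{\pi,y\};\,\pi\le x]\ge s^D-g . \tag{14}$$

Put $v=\min\{s,F(y)\}$ and consider the contract $(v,s,J)$. It runs a whole window whenever the first $J$ ranks are at most $v$ and the others are at most $s$. Its work rate is thus at least
$$v^Js^{D-J}\ge s^D-Js^d(s-v).$$
Its higher bid is in force with probability at most $s^J$. Its cost rate is thus at most $c(v)+s^Jx(s-v)$. By (2), $c(v)+y(s-v)\ge s^D-g$, which is (14).

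**Step 4: Charging cost to windows.** For the rest of the proof, probabilities and expectations are conditional on $\pi_1,\dots,\pi_D\le x$. Let $A$ be the event that the reduced schedule contains this window, and put
$$S=\sum_{i=1}^D\min\{\pi_i,y\},\qquad q=\mathbb P(A)=\rho'/s^D,\qquad z=g/s^D<q .$$
By (14),
$$m:=\mathbb ES\ge Ds^d(1-z)>0. \tag{15}$$

Consider the maximal stretch of prices at most $x$ that contains this window, and let $N$ be the number of windows in it. Its extensions to the left and right are independent geometric variables. So $N$ is independent of $\pi_1,\dots,\pi_D$, and
$$\mathbb P(N=i)=i(1-s)^2s^{i-1}.$$

Let each scheduled window collect $\min\{\pi_t,y\}/N$ from each of its slots $t$, where $N$ refers to its own stretch. A slot lies in at most $N$ such windows, so it gives up at most its price. By stationarity,
$$C'\ge s^D\,\mathbb E[\mathbf 1_AS/N]. \tag{16}$$

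**Step 5: Case 1.** Here $1/2<K<M^4$ eventually, so $s/u=1+O(\ln M/D)$. Thus $s\sim u$, $1-s\sim1-u$ and $\kappa(s)\sim\kappa(u)$.

Take $J=\lceil D/\sqrt M\rceil$ and $y=2Js^d$. Step 3 applies, because for large $M$,
$$s^Jx\le e^{-\sqrt M/2}\cdot4DMs^d\le Js^d .$$
Put $\eta=2J/D\le4/\sqrt M$. By (15), $m\ge y(1-q)/\eta$. Also $\operatorname{Var}S\le ym$, since the summands of $S$ are independent and lie in $[0,y]$.

We show that $q^*:=\mathbb E[\mathbf 1_AS]/m$ satisfies $q^*\ge(1-o(1))q$.

- If $q\ge1/2$, Cauchy–Schwarz gives $|q^*-q|\le\sqrt{y(1-q)/m}\le\sqrt\eta$.
- If $q<1/2$, then $m/y\ge\sqrt M/8$. The Chernoff bound gives $\mathbb P(S<(1-M^{-1/8})m)\le e^{-M^{1/4}/16}$. This is $o(q)$, because $q>1/(2M^4)$.

Tilt the probability measure by $S/m$. The law of $N$ is unchanged, and $A$ now has probability $q^*$. Among possibly randomized events of a given probability, the expectation of $\mathbf 1_A/N$ is smallest for an upper tail of $N$. For each $j\ge0$,
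$$\mathbb P(N>j)=q_j(s),\qquad \mathbb E[1/N;\,N>j]=(1-s)s^j\ge\frac{(1-s)\,q_j(s)^2}{\kappa(s)} .$$
Between consecutive probabilities $q_j(s)$, the minimum is linear and the quadratic bound is convex. So the quadratic bound holds at every probability, and
$$\mathbb E[\mathbf 1_AS/N]\ge m(1-s)(q^*)^2/\kappa(s).$$
Combining this with (15), (16) and $q(1-z)\ge q-z$ gives
$$C'\ge(1-o(1))\,\frac{D(1-s)}{s\,\kappa(s)}\,\rho'(\rho'-g).$$
Since $D(1-s)/s\sim M/u=\nu/\rho$, this proves (13).

**Step 6: Case 2.** Here $K$ is bounded. So $s\to0$, and $q$ is bounded away from zero. Take $J=1$ and $y=s^d+sx=(1+o(1))s^d$.

By (15), we can multiply the variables $\min\{\pi_i,y\}/y$ by a constant at most $1$ to obtain i.i.d. $X_i\in[0,1]$ with mean
$$a=(1-z)s^d/y=(1-o(1))(1-z).$$
Put $T=\mathbb E[\mathbf 1_A\sum_iX_i]$. Since $X_i\le1$,
$$T\ge D(a-1+q)=D(q-z)-o(1-z).$$
By (8), together with $D\ge2$ and $z<q$,
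$$T\ge q-(1-a)^2\ge q-z^2-o(1-z)\ge(q-o(1))(1-z).$$
The second bound shows that $1-z=O(T)$. The first then gives $T\ge(1-o(1))D(q-z)$.

Finally, $\mathbb P(N>1)\le2s$, and $N$ is independent of the $X_i$. Hence
$$\mathbb E[\mathbf 1_AS/N]\ge y(T-2sDa)=(1-o(1))\,yT .$$
By (16), $C'\ge(1-o(1))Ds^d(\rho'-g)$. We have $s^d\ge u^d\min\{1,\rho'/\rho\}$, $D\ge M$ and $\kappa\ge1$, so (13) follows. ∎

## Appendix F: Proof of Corollary 1

For $\Lambda$ above an absolute constant, the first claim follows from Proposition 3, (10) and the boundedness of $\kappa$. For smaller $\Lambda$, it follows from the upper bound in Proposition 2.

For the second claim, put $z=\ln(1/u)/(1-u)$. Then $z\ge1$ and $uz\le1$. Proposition 3 can be written as
$$R_d(\Lambda)=(1+o(1))\,uz\,\kappa(u)\,\frac{\Lambda}{\ln\Lambda}.$$
Also $\kappa(u)\le\max_{t\ge0}e^{-zt}(1+t)^2$.

If $z\ge2$, this maximum is $1$, so $uz\,\kappa(u)\le1$. If $z<2$, it is $4e^{z-2}/z^2$. Since $ue^z=e^{uz}$, we then have
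$$uz\,\kappa(u)\le4e^{uz-2}/z\le4/e .$$
Conversely, taking $D=\lceil\ln^2\Lambda\rceil$ gives $u\to1$ and $uz\,\kappa(u)\to4/e$. ∎

## Appendix G: Proof of Proposition 4

**Upper bound.** Take $\lambda,g$ from (2) and put $\mu=(1-\delta)\lambda$. Let $B^*$ be the schedule obtained by bidding $\mu$ when idle and $(1+\delta)\mu$ when running. We claim that on every price path, every schedule $B$ satisfies
$$\mu\,\mathrm{work}(B)-\mathrm{cost}(B)\le(1-\delta)\bigl(\lambda\,\mathrm{work}(B^*)-\mathrm{cost}(B^*)\bigr). \tag{17}$$

Deleting a slot loses at most $1+\delta$ units of work. Deleting the first slot of a run loses at most $1$. So, without lowering the left side, we may delete all slots priced above $(1+\delta)\mu$, and then repeatedly delete first slots priced above $\mu$. After this, $B\subseteq B^*$.

Now compare the two sides slot by slot.

- A slot that starts a run of $B^*$ contributes $(1-\delta)(\mu-\pi)\ge\max\{0,(1-\delta)\mu-\pi\}$ to the right side. If it belongs to $B$, it also starts a run there.
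- Any other slot of $B^*$ contributes $\mu-(1-\delta)\pi\ge\max\{0,\mu-\pi\}$.

This proves (17). Applying it to the prophet's schedule and using (2) gives
$$\liminf_n\mathrm{OPT}_n/n\ge\mu\rho-(1-\delta)g=(1-\delta)\,\mathrm{ON}.$$

**Lower bound.** Take $F=F_{s,\varepsilon}$ and $x=2/(1-\delta)$. From an online schedule, delete all slots priced above $x$. The deleted work cost at least $1/(1-\delta)$ per unit.

Credit each remaining slot with $1-\delta$ units of work, plus $\delta$ if the next slot also remains. Given the past, the latter has probability at most $F(x)$, which tends to $s$ as $\varepsilon\to0$. Thus
$$\mathrm{ALG}_n\ge\frac{\rho n}{1-\delta+\delta F(x)} .$$
For fixed $i\ge1$ and all sufficiently large $\Lambda$, (6) and (7) bound the prophet's cost per unit of work by $(1+\varepsilon)(1+1/i)$. Since $\varepsilon$, $s$ and $1/i$ can be arbitrarily small, the limit follows. ∎

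## Appendix H: Proof of Proposition 5

The lower bound was proved in Appendix D.

For the upper bound, consider the following rule with bid $x$. It runs slot $t$ unless the prices seen so far rule out that $t$ lies in a window with all prices at most $x$. With $s$ and $h$ as in Lemma 2, its work rate is $s^D$.

Suppose the rule runs slot $t$. Then either the next $w$ prices are all at most $x$, or the stretch containing $t$ ends at one of $t,\dots,t+w-1$ and has length at least $D$. Hence
$$C\le x(s-h)\bigl(s^w+w(1-s)s^d\bigr).$$

Apply Lemma 1 to these rules and rescale so that $\lambda=1$. Put
$$\gamma=\max\{g,\rho/2\},\qquad \ell=1+\ln(2\Lambda),\qquad x=D\gamma^{(d-w)/D}/\ell^2 .$$
Suppose $h^D>\gamma$. Then $D(1-h)\le\ell-1$ and $x\le Ds^{d-w}/\ell^2$. Therefore
$$C\le x(s-h)\,\ell s^w\le Ds^d(s-h)/\ell .$$
On the other hand, $t:=D(1-h/s)\le\ell-1$, so
$$s^D-h^D\ge s^D(1-e^{-t})\ge\frac{s^Dt}{1+t}\ge Ds^d(s-h)/\ell .$$
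Thus $W-C\ge h^D>g$, contradicting (2). Hence $h^D\le\gamma$, and (4) gives
$$\mathrm{OFF}\ge\frac{\gamma^{(d-w)/D}(\rho-\gamma)}{\ell^2}\ge\frac{\rho^{(d-w)/D}}{4\ell^2}\,\mathrm{ON}. \qquad\blacksquare$$
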